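# Accelerated Frank–Wolfe Algorithms with Optimal First-Order Complexity for $(L_0,L_1)$-Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order complexity of minimizing a convex $(L_0,L_1)$-smooth function over a strongly convex set of radius $R$, when the gradient norm at the solution is at least $c>0$. With $\kappa=R(L_1+L_0/c)$, relative accuracy $\xi$ takes $\Theta(L_1R+\sqrt\kappa\log(1/\xi))$ first-order calls. This improves the bound $O(\kappa\log(\Delta/\varepsilon))$ of Vyguzov and Stonyakin, in which the initial gap $\Delta$ can be exponential in $L_1R$. Our method is projection-free. Its number of linear minimizations has the same order up to an additive $O(\kappa^{7/8})$, which is absorbed when $L_0\le L_1c$. For general compact convex sets we obtain bounds that depend on the gradient only through its norm at the solution and are optimal at high accuracy.

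## 1 Introduction

Many constrained problems have a feasible set over which linear functions are much easier to minimize than distances. The Frank–Wolfe (FW) method [4,10] is designed for this situation, since it accesses the set only through a linear minimization oracle (LMO).

For objectives with Lipschitz gradient the theory is well developed [2]. The method converges as $O(1/k)$, and linearly if the set is strongly convex and the gradient does not vanish [10]. Conditional gradient sliding [9] makes the number of gradients optimal. On strongly convex sets, gauge regularization gives the rate $O(1/k^2)$ [1,12], and the optimal rate $k^{-4}$ for strongly convex objectives was found recently [5,15].

The $(L_0,L_1)$-smoothness condition [22,21] lets the curvature grow with the gradient. Without constraints, accelerated methods for this class were given in [19,18,11]. If $R_0$ is the initial distance to a minimizer, the complexity is of order $L_1R_0+\sqrt{L_0R_0^2/\varepsilon}$. This was shown up to a logarithm by Rudomanov et al. [16], and without the logarithm in [17].

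The closest work to ours is that of Vyguzov and Stonyakin [20], who adapted the FW step size to this class. Their Theorem 1 gives $O(\kappa\log(\Delta/\varepsilon))$ iterations on strongly convex sets. Their bound for general sets involves the largest gradient along the trajectory. Both that gradient and $\Delta$ can be exponentially large.

The unconstrained arguments do not transfer directly, for two reasons. They pay for a large gradient with the decrease obtained from a gradient step, and a constraint may block that step. Also, the curvature near the solution is no longer the known number $L_0$. It is $L_0+L_1\|\nabla f(x^*)\|$, which is unknown and ranges over exponentially many values.

We address the first difficulty by taking infeasible gradient steps and charging them to a penalty. We address the second by a bisection on the penalty weight whose total cost has no logarithmic overhead. This gives three results:

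- an accelerated linear rate on strongly convex sets that does not depend on $\Delta$ (Theorem 1);
- a matching lower bound on first-order calls (Theorem 2);
- bounds for general convex sets in terms of the gradient at the solution (Theorem 3).

Unlike the method of [20], ours evaluates $f$ outside the feasible set, although its output is feasible.

## 2 Preliminaries

We study the problem
$$\min_{x\in Q}f(x),$$
where $Q\subset\mathbb R^d$ is convex and compact with diameter at most $D$, and $f$ is convex and differentiable on $\mathbb R^d$. A point $x_0\in Q$ is given. A *first-order call* returns $f(x)$ and $\nabla f(x)$ at a point $x\in\mathbb R^d$. The call $\mathrm{LMO}(p)$ returns a minimizer of $\langle p,\cdot\rangle$ over $Q$.

Fix a solution $x^*$ with value $f^*$, and write
$$\ell(x)=L_0+L_1\|\nabla f(x)\|,\quad g_*=\|\nabla f(x^*)\|,\quad L_*=\ell(x^*),\quad \Delta=f(x_0)-f^* .$$
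The linearization of $f$ at $y$ is $l_y(u)=f(y)+\langle\nabla f(y),u-y\rangle$. Norms are Euclidean, and $O$, $\Omega$, $\Theta$ hide only absolute constants.

**Definition 1** ([21,20]). Let $L_0\ge0$ and $L_1>0$. The function $f$ is *$(L_0,L_1)$-smooth* if $\|\nabla f(y)-\nabla f(x)\|\le\ell(x)\|y-x\|$ for all $x,y\in\mathbb R^d$ with $\|y-x\|\le1/L_1$.

Subdividing a segment gives, for all $x,y$,
$$\|\nabla f(y)-\nabla f(x)\|\le\ell(x)\,\frac{e^{L_1\|y-x\|}-1}{L_1}.\tag{1}$$
Our upper bounds use only (1), which also follows from the Hessian condition $\|\nabla^2f\|\le\ell$. We exclude constant $f$, so that $\ell>0$ everywhere by (1).

**Definition 2.** The set $Q$ is *strongly convex of radius $R$* if, for all $x,y\in Q$ and $\theta\in[0,1]$, it contains the ball of radius $\theta(1-\theta)\|x-y\|^2/(2R)$ around $(1-\theta)x+\theta y$.

A set with constant $\lambda$ in the midpoint definition of [20] satisfies this with $R=1/(4\lambda)$. A Euclidean ball of radius $R$ satisfies it with that radius. It is standard (see [15, Section 2]) that such a set has diameter at most $2R$, and that every minimizer $s$ of $\langle p,\cdot\rangle$ over $Q$ satisfies the scaling inequality
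$$\langle p,u-s\rangle\ge\frac{\|p\|}{2R}\|u-s\|^2\qquad(u\in Q).\tag{2}$$
Taking $p=\nabla f(x^*)$ and using convexity gives
$$f(u)-f^*\ge\frac{g_*}{2R}\|u-x^*\|^2\qquad(u\in Q).\tag{3}$$

Table 1 compares the results. In its first row, $\log(\Delta/\varepsilon)$ can be of order $L_1R+\log(1/\xi)$, as an exponential function on a ball shows. For $L_0\le L_1c$, the total number of calls therefore drops from $O(\kappa^2+\kappa\log(1/\xi))$ to $\Theta(\kappa+\sqrt\kappa\log(1/\xi))$.

**Table 1.** Order of the number of calls needed for $f-f^*\le\varepsilon$. Here $\kappa=R(L_1+L_0/c)$, $\xi=\varepsilon/(g_*R)$ and $T=L_1D+\sqrt{L_*D^2/\varepsilon}$.

| Result | Domain | Assumption | First-order calls | LMO calls |
|---|---|---|---|---|
| [20, Th. 1] | strongly convex | $\Vert\nabla f\Vert\ge c$ on $Q$ | $\kappa\log(\Delta/\varepsilon)$ | same |
| Theorem 1 | strongly convex | $g_*\ge c$ | $L_1R+\sqrt\kappa\log(1/\xi)$ | same $+\ \kappa^{7/8}$ |
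| Theorem 2 (lower bound) | ball | $\Vert\nabla f\Vert\ge c$ | $L_1R+\sqrt\kappa\log(1/\xi)$ | not counted |
| [20, Th. 3] | convex | none | $\max_k\ell(x_k)\,D^2/\varepsilon$ | same |
| Theorem 3 | convex | none | $T$ | $T^2$ |

Replacing $f$ by $f(\cdot/L_1)$ and $Q$ by $L_1Q$ makes $L_1=1$ and preserves all entries of the table. **Lemmas 1–8, Corollary 1 and the proofs of all upper bounds use the normalization $L_1=1$.** The first lemma is a constrained version of inequalities in [19].

**Lemma 1.** *For all $x,y$ and $r=\|y-x\|$,*
$$\ell(y)\le e^r\ell(x),\qquad f(y)\le f(x)+\ell(x)(e^r-1),\tag{4}$$
$$f(y)\le l_x(y)+\ell(x)r^2\quad\text{if }r\le1.\tag{5}$$
*For $x\in\mathbb R^d$ and $z\in Q$, the number $B=f(x)-f^*+g_*\|x-z\|$ is nonnegative, and*
$$\|\nabla f(x)-\nabla f(x^*)\|\le\frac{2B}t+2L_*t\quad(0<t\le\tfrac12),\qquad \ell(x)\le2L_*+4B.\tag{6}$$

*Proof.* The first inequality in (4) is immediate from (1). Integrating (1) gives $f(y)\le l_x(y)+\ell(x)(e^r-1-r)$, which implies the rest of (4) and (5).

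The function $h=f-l_{x^*}$ is nonnegative. We have $h(x)\le B$ because $\langle\nabla f(x^*),z-x^*\rangle\ge0$. Let $w=\|\nabla h(x)\|$, so that $\ell(x)\le L_*+w$. Applying (5) to a step of length $t$ along $-\nabla h(x)$ gives
$$0\le B-tw+(L_*+w)t^2\le B-tw/2+L_*t^2 .$$
This is the first bound in (6). Taking $t=1/2$ gives the second. ∎

We use two known results on approximate projection.

**Proposition 1.** *Let $a\in\mathbb R^d$ and $\eta>0$. A point $v\in Q$ with $\|v-a\|^2\le\min_{u\in Q}\|u-a\|^2+\eta$ can be computed*

1. *with $O(1+D^2/\eta)$ LMO calls, by the FW method* [7, Theorem 1];
2. *with $O(1+(R^2/\eta)^{1/4})$ LMO calls if $Q$ is strongly convex of radius $R$* [5, Theorem 4.1].

Part 2 is needed only to count LMO calls in Section 5.

## 3 Accelerated $(L_0,L_1)$-FW Algorithm

The basic routine accesses $Q$ through a *learner*. Given a horizon $N$, a learner announces $v_0\in Q$. Then, for $k=0,\dots,N-1$, it receives a vector $q_k$ and announces $v_{k+1}\in Q$. Put
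$$r_k(u)=\langle q_k,v_{k+1}-u\rangle+\tfrac12\|v_{k+1}-v_k\|^2 .$$
The learner has *regret $W$* if $\sum_{k<N}r_k(x^*)\le W$ for every horizon and all inputs. Each run below starts a fresh copy of the learner.

The first learner in the next lemma is the gauge construction of Abernethy et al. [1] (see also [12]). The second uses approximate projections, as in sliding [9].

**Lemma 2.**

(a) *(Gauge learner.) If $Q$ is strongly convex of radius $R$, there is a learner with regret $4R^2$ that makes one LMO call per step.*

(b) *(Euclidean learner.) For any center $z\in Q$ and radius $\rho>0$, there is a learner with*
$$\sum_{k<N}r_k(u)\le\|u-z\|^2+\rho^2\qquad\text{for all }u\in Q.$$
*Each of its steps is one application of Proposition 1 with $\eta=\rho^2/(2N)$.*

*Proof.* Let $p_k=q_0+\dots+q_{k-1}$.

(a) Translate so that $x_0=0$. On $[0,1]\times Q$ define $\psi_k(t,s)=t\langle p_k,s\rangle+4R^2t^2$. Its minimum $\psi_k^*$ is attained at
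$$s_k=\mathrm{LMO}(p_k),\qquad t_k=\min\{1,-\langle p_k,s_k\rangle/(8R^2)\}.$$
Announce $v_k=t_ks_k\in Q$. Since $\|s_k\|\le2R$, we have $\|p_k\|\ge4Rt_k$. By (2) and the optimality of $t_k$,
$$\psi_k(t,s)-\psi_k^*\ge2tt_k\|s-s_k\|^2+4R^2(t-t_k)^2\ge\tfrac12\|ts-v_k\|^2 .$$
The last step uses $\|ts-v_k\|\le\min\{t,t_k\}\|s-s_k\|+2R|t-t_k|$. Hence
$$\psi_{k+1}^*\ge\psi_k^*+\langle q_k,v_{k+1}\rangle+\tfrac12\|v_{k+1}-v_k\|^2.\tag{7}$$
Sum over $k$, and use $\psi_0^*=0$ and $\psi_N^*\le\langle p_N,x^*\rangle+4R^2$.

(b) Let $\psi_k(v)=\langle p_k,v\rangle+\|v-z\|^2$ have minimum $\psi_k^*$ over $Q$, attained at $v_k^*$. Announce $v_0=z$, and afterwards points with $\psi_k(v_k)\le\psi_k^*+\eta$. Strong convexity gives $\|v_k-v_k^*\|^2\le\eta$ and
$$\psi_k(v_{k+1})-\psi_k^*\ge\|v_{k+1}-v_k^*\|^2\ge\tfrac12\|v_{k+1}-v_k\|^2-\eta .$$
Thus (7) holds with a loss of $2\eta$, and we sum as before. ∎

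Algorithm 1 keeps a pair $(x,z)$ in which only $z$ has to be feasible. For a weight $G$, it decreases the penalized value
$$F(x,z)=f(x)+G\|x-z\| .$$
It makes accelerated steps with a curvature estimate $M$. When the true curvature exceeds $M$, it adds a gradient step that ignores the constraint.

> **Algorithm 1** (Penalized accelerated FW)
>
> **Input:** $x\in\mathbb R^d$, $z\in Q$, a weight $G>0$ with $G\ge L_0$, $M_0\ge8G$, $\tau\in(0,1]$, a horizon $N$, a learner.
>
> For $k=0,\dots,N-1$:
>
> 1. Set $y_k=(1-\tau)x+\tau v_k$, $g_k=\nabla f(y_k)$ and $a_k=\max\{M_k,\ell(y_k)\}$. Set $\chi_k=1$ if $\ell(y_k)>M_k$, and $\chi_k=0$ otherwise.
> 2. Send $q_k=g_k/(4\tau a_k)$ to the learner and receive $v_{k+1}$.
> 3. Set $s=v_{k+1}$ if $\|v_{k+1}-v_k\|\le2\|q_k\|$, and $s=v_k$ otherwise.
> 4. Set $x'=(1-\tau)x+\tau s-\chi_kg_k/(4a_k)$ and $z'=(1-\tau)z+\tau s$.
> 5. If $F(x',z')\le F(x,z)$, replace $(x,z)$ by $(x',z')$.
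> 6. Set $M_{k+1}=M_k$ if $\chi_k=1$, and $M_{k+1}=\max\{8G,M_k/(1+\tau)\}$ otherwise.
>
> **Output:** $(x,z)$.

Let $F_k$ be the penalized value before iteration $k$, and put $\beta_k=M_k/a_k\in(0,1]$. The weighting by $\beta_k$ below is analogous to the momentum damping of [3].

**Lemma 3 (Descent lemma).** *For every $u\in Q$,*
$$F_{k+1}\le F_k-\beta_k\tau\,(F_k-l_{y_k}(u))+4\tau^2M_k\,r_k(u)-\chi_kM_k/16.\tag{8}$$

*Proof.* We drop the index $k$ from $y,g,a,q,\chi$. If step 3 chooses $s=v_k$, then $\langle q,v_{k+1}-v_k\rangle+\frac12\|v_{k+1}-v_k\|^2\ge0$. So in both cases
$$\langle q,s-u\rangle+\tfrac12\|s-v_k\|^2\le r_k(u),\qquad\|s-v_k\|\le2\|q\| .$$
The vector $x'-y=\tau(s-v_k)-\chi g/(4a)$ has norm at most $3/4$. By (5),
$$f(x')\le l_y(x')+2a\tau^2\|s-v_k\|^2+\chi\frac{\|g\|^2}{8a}.$$
We also have
$$l_y(x')=(1-\tau)l_y(x)+\tau l_y(u)+4\tau^2a\langle q,s-u\rangle-\chi\frac{\|g\|^2}{4a}$$
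and
$$\|x'-z'\|\le(1-\tau)\|x-z\|+\chi\frac{\|g\|}{4a}.\tag{9}$$
Since $l_y(x)\le f(x)$, these combine to
$$F(x',z')\le(1-\tau)F_k+\tau l_y(u)+4\tau^2a\,r_k(u)-\chi\frac{\|g\|(\|g\|-2G)}{8a}.$$
If $\chi=1$, then $a=L_0+\|g\|>8G\ge8L_0$. Hence $\|g\|\ge7a/8$ and $\|g\|-2G\ge5a/8$, so the last fraction is at least $a/16$. Finally, step 5 gives $F_{k+1}\le(1-\beta_k)F_k+\beta_kF(x',z')$, and (8) follows. ∎

**Lemma 4.** *Suppose the learner has regret $W$ and $F_0-f^*\le PM_0$ with $P\ge0$. If $\sigma>0$ and*
$$N=\Big\lceil1+\frac2\tau\log\frac{M_0}{8G}+(P+4\tau^2W)\Big(16+\frac8{\tau\sigma}\Big)\Big\rceil,$$
*then $F_N-f^*\le G\sigma$.*

*Proof.* Suppose not. The sequence $H_k=F_k-f^*$ is nonincreasing, so $H_k>G\sigma$ for all $k\le N$. With $u=x^*$, inequality (8) gives
$$\frac{H_{k+1}}{M_k}\le\frac{H_k}{M_k}+4\tau^2r_k(x^*)-\beta_k\tau\frac{H_k}{M_k}-\frac{\chi_k}{16}.$$

*Case 1: $M_{k+1}<M_k$.* Then $\beta_k=1$ and $H_{k+1}/M_{k+1}-H_{k+1}/M_k\le\tau H_k/M_k$. Therefore
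$$\frac{H_{k+1}}{M_{k+1}}\le\frac{H_k}{M_k}+4\tau^2r_k(x^*).\tag{10}$$
This case occurs at most $1+\frac2\tau\log\frac{M_0}{8G}$ times.

*Case 2: $M_{k+1}=M_k$.* Then either $\chi_k=1$, or $\beta_k=1$ and $M_k=8G$. So (10) holds with $\min\{1/16,\tau\sigma/8\}$ subtracted on the right.

Sum over $k$ and use $H_N>0$. It follows that Case 2 occurs fewer than $(P+4\tau^2W)(16+8/(\tau\sigma))$ times. This contradicts the choice of $N$. ∎

## 4 Adaptation Procedure for the Penalty Weight

The weight $G$ should be of the order of the unknown number $L_*$. We maintain the following invariant while $\sigma$ decreases.

**Definition 3.** A *$\sigma$-triple* is a triple $(x,z,G)$ with $z\in Q$, $G>0$ and
$$\|x-z\|\le\sigma,\qquad f(x)-f^*\le G\sigma,\qquad L_0\le G\le4L_* .$$

For a $\sigma$-triple, Lemma 1 applies with $B\le5L_*\sigma$ and gives
$$\ell(x)\le(2+20\sigma)L_*,\qquad f(z)-f^*\le E:=G\sigma+\ell(x)(e^\sigma-1).\tag{11}$$
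The number $E$ is computable. Since $4+22(e-1)<42$,
$$f(z)-f^*\le E\le42L_*\sigma\qquad\text{if }\sigma\le1.\tag{12}$$
The *cost* of a procedure is its number of first-order calls plus its number of learner steps.

The next lemma removes the dependence on $\Delta$. It begins with the classical normalized gradient argument [14, Section 3.2], which was applied to this class in [19]. A square-root threshold for the logarithm of the gradient also appears in the unconstrained analysis of [16].

**Lemma 5.** *Given a learner with regret $K^2$, where $K\ge\max\{1,D\}$, a $\sqrt K$-triple can be computed at cost $O(K)$.*

*Proof.* Run the learner for $n=\lceil K\rceil$ steps with $q_k=\sqrt K\,e_k$, where $e_k=\nabla f(v_k)/\|\nabla f(v_k)\|$. If a gradient vanishes, then $v_k$ is optimal and the whole method stops.

We have $r_k(x^*)\ge\langle q_k,v_k-x^*\rangle-K/2$. Hence for some $k$,
$$0\le t:=\langle e_k,v_k-x^*\rangle\le S:=\tfrac32\sqrt K .$$
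By convexity and (4),
$$f(v_k)=l_{v_k}(x^*+te_k)\le f(x^*+te_k)\le f^*+L_*(e^S-1).$$
Let $\bar z$ have the smallest value among $v_0,\dots,v_{n-1}$. Then (6) gives $\ell(\bar z)\le4L_*e^S$. Thus $G=\max\{L_0,e^{-S}\ell(\bar z)\}$ is at most $4L_*$.

Run Algorithm 1 from $(\bar z,\bar z)$ with this $G$, with $M_0=8\ell(\bar z)$ and with $\tau=K^{-1/2}$. Since $f(\bar z)-f^*\le\ell(\bar z)D$, Lemma 4 applies with $P=K$ and $\sigma=\sqrt K$. Its horizon is $O(K)$, because $\log(M_0/(8G))\le S$. By (9) and induction, $\|x-z\|\le1/(4\tau)\le\sqrt K$ throughout the run. So the output together with $G$ is a $\sqrt K$-triple. ∎

**Lemma 6 (Halving).** *Given a $\sigma$-triple and a learner with regret $W$, a $(\sigma/2)$-triple can be computed at cost*
$$O\big((1+\sigma+\sqrt{W/\sigma})\log(2+\sigma)\big).$$

*Proof.* Let $(x,z,G)$ be the triple, and define
$$G_j=2^j\max\Big\{G,\frac{\ell(x)}{5(1+\sigma)}\Big\}.$$
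By (11), $G_0\le4L_*$. Let $J\ge0$ be the least integer with $G_J\sigma/2\ge E$. Since $2E/\sigma\le G_0(2+10(1+\sigma)e^\sigma)$, we have $J=O(1+\sigma)$.

We label indices as follows.

- An index $j$ may be labelled *high* if we hold a pair $(x',z')$ with $z'\in Q$, $\|x'-z'\|\le\sigma/2$ and $f(x')-f^*\le G_j\sigma/2$.
- An index $j$ may be labelled *low* if $G_j\le2L_*$.

Label $-1$ low. Label $J$ high, using the pair $(z,z)$.

To label an index $0\le j<J$, run Algorithm 1 from $(x,z)$ with weight $G_j$, with $M_0=8G_j$ and with $\tau=\min\{1,\sqrt{\sigma/W}\}$. Here $F_0-f^*\le2G_j\sigma$. Apply Lemma 4 with $P=\sigma/4$ and with $\sigma/4$ in place of $\sigma$. At cost $O(1+\sigma+\sqrt{W/\sigma})$ we obtain $(x',z')$ with
$$f(x')-f^*+G_jt\le G_j\sigma/4,\qquad t=\|x'-z'\| .$$
If $t\le\sigma/2$, label $j$ high. Otherwise, Lemma 1 gives $f(x')-f^*\ge-g_*t$, and so $(G_j-g_*)t\le G_jt/2$. Then $G_j\le2g_*\le2L_*$, and we label $j$ low.

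Bisection keeps a low left endpoint and a high right endpoint, so it needs no monotonicity of the labels. After $O(\log(2+\sigma))$ runs, some index $j$ is high and $j-1$ is low. Then $G_j\le4L_*$, and the pair held for $j$ forms a $(\sigma/2)$-triple with $G_j$. ∎

**Corollary 1.** *In the setting of Lemma 5, let $0<\bar\sigma\le1$. Repeated halving reaches a $\sigma$-triple with $\bar\sigma/2<\sigma\le\bar\sigma$ at total cost $O(K/\sqrt{\bar\sigma})$.*

*Proof.* Consider first the halvings with $1\le\sigma\le\sqrt K$. They cost $O(\sqrt K\log(2+K))$ plus $O(K)$ times the sum of $\sigma^{-1/2}\log(2+\sigma)$ over these values of $\sigma$. That sum is bounded by an absolute constant, so their total cost is $O(K)$. Each later halving costs $O(K/\sqrt\sigma)$, and these costs form a geometric series. ∎

## 5 Linear Convergence under Strongly Convex Sets

Let $Q$ be strongly convex of radius $R$, let $0<c\le g_*$, and put $\kappa=R(L_1+L_0/c)$. We assume $L_1R\ge1$. This can be arranged by increasing $L_1$, which adds at most $1$ to $\kappa$. In normalized units, set $\delta=R/\kappa$. Then
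$$\delta\le1\le R\le\kappa,\qquad L_*\le g_*/\delta .$$
By (3) and (12), a $\sigma$-triple with $\sigma\le1$ satisfies
$$\|z-x^*\|^2\le\rho_\sigma^2:=84\kappa\sigma.\tag{13}$$

A *certificate* is a pair $(z,m)$, where $z\in Q$ and $m$ is an affine function with $m\le f$ on $\mathbb R^d$. Its *gap* is $\Gamma=f(z)-m(v)$, where $v=\mathrm{LMO}(\nabla m)$. The gap bounds both $f(z)-f^*$ and $f^*-m(x^*)$. For $m=l_z$ it is the usual FW gap.

Once the gap is small, the standard accelerated scheme [14] works with the curvature of $Q$ in place of a prox-function. The averaging of linear models follows [8], and the stability of linear minimizers on curved sets is used as in [6].

**Lemma 7.** *Let $(z,m)$ be a certificate with gap $\Gamma$.*

(a) *If $f^*-m(x^*)\le g_*\delta/16$, then $m(u)-m(v)\ge\frac{g_*}{4R}\|u-v\|^2$ for all $u\in Q$.*

(b) *Suppose $\Gamma\le g_*\delta/16$. Let $\tau=1/(4\sqrt\kappa)$ and*
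$$y=(1-\tau)z+\tau v,\quad m^+=(1-\tau)m+\tau l_y,\quad v^+=\mathrm{LMO}(\nabla m^+),\quad z^+=(1-\tau)z+\tau v^+.\tag{14}$$
*Then $(z^+,m^+)$ is a certificate with gap at most $(1-\tau)\Gamma$.*

*Proof.* (a) At the point $u=x^*-\frac\delta{4g_*}\nabla f(x^*)$, inequality (5) gives
$$f^*-\frac{g_*\delta}{16}-\frac\delta4\|\nabla m\|\le m(u)\le f(u)\le f^*-\frac{g_*\delta}4+\frac{g_*\delta}{16}.$$
Thus $\|\nabla m\|\ge g_*/2$, and the claim follows from (2).

(b) By (a), $\|z-v\|^2\le4R\Gamma/g_*\le\kappa\delta^2/4$, so $\|y-z\|\le1/8$. By (4) and (6),
$$\ell(y)\le e^{1/8}(2L_*+4\Gamma)\le3g_*/\delta .$$
Since $\tau\le1/4$, this gives $\ell(y)\tau^2\le(1-\tau)g_*/(4R)$.

Put $w=v^+-v$. Part (a) and the inequality $m^+(v^+)\le m^+(v)$ give, respectively, the two bounds
$$\ell(y)\tau^2\|w\|^2\le(1-\tau)(m(v^+)-m(v))\le\tau\ell(y)\|w\| .$$
In particular $\|z^+-y\|=\tau\|w\|\le1$. By (5),
$$f(z^+)\le(1-\tau)f(z)+\tau l_y(v^+)+(1-\tau)(m(v^+)-m(v))=m^+(v^+)+(1-\tau)\Gamma .\qquad∎$$

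**Lemma 8.** *Given a $\sigma$-triple with $\sigma\le2^{-12}\delta^2$, a certificate with gap at most $g_*\delta/16$ can be computed at cost $O(\sqrt\kappa)$, using the Euclidean learner with center $z$ and radius $\rho_\sigma$.*

*Proof.* By (12), $f(z)-f^*\le L_*/64$. Inequality (6) with $t=1/8$ then shows that $|\ell(z)-L_*|\le L_*/2$. Reset the weight to $G=2\ell(z)\in[L_*,3L_*]$.

Run Algorithm 1 from $(z,z)$ with $M_0=8G$, $\tau=1/(64\sqrt\kappa)$ and $N=\lceil1/\tau\rceil$. Below, $z$ denotes the starting point. We have $M_k=8G$ for all $k$, and
$$\mu:=4\tau^2M_0\le\frac{L_*}{42\kappa}\le\frac{g_*}{42R},\qquad\mu\rho_\sigma^2\le2L_*\sigma .$$
Since $G\ge g_*$, Lemma 1 gives $F_k\ge f^*$ for all $k$. Summing (8) and using (12) and Lemma 2(b), we obtain for all $u\in Q$
$$\tau\sum_k\beta_k\big(f^*-l_{y_k}(u)\big)+\frac G2\sum_k\chi_k\le44L_*\sigma+\mu\|u-z\|^2 .$$
At $u=x^*$ all terms on the left are nonnegative, and the right side is at most $46L_*\sigma<G/2$. Therefore $\chi_k=0$ and $\beta_k=1$ for every $k$.

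Let $m=\frac1N\sum_kl_{y_k}$. Since $\tau N\ge1$,
$$f^*-m(u)\le44L_*\sigma+\mu\|u-z\|^2\qquad(u\in Q).\tag{15}$$
We have $L_*\sigma\le2^{-12}g_*\delta$, so (15) at $u=x^*$ shows that Lemma 7(a) applies. The gap of $(z,m)$ thus satisfies
$$\Gamma\ge m(z)-m(v)\ge2\mu\|z-v\|^2 .$$
Now (12) and (15) at $u=v$ give $\Gamma\le86L_*\sigma+\Gamma/2$. Hence $\Gamma\le172L_*\sigma\le g_*\delta/16$. ∎

> **Algorithm 2** (Accelerated $(L_0,L_1)$-FW on a strongly convex set)
>
> **Input:** $x_0$, $L_0$, $L_1$, $R$, $c$. Rescale so that $L_1=1$.
>
> 1. Apply Corollary 1 with the gauge learner, $K=D=2R$ and $\bar\sigma=\min\{1,R\delta\}$.
> 2. While $\sigma>2^{-12}\delta^2$, apply Lemma 6, using the Euclidean learner with center $z$ and radius $\rho_\sigma$.
> 3. Compute a certificate by Lemma 8.
> 4. Repeat the update (14).

**Theorem 1.** *Let $f$ be convex and $(L_0,L_1)$-smooth with $\|\nabla f(x^*)\|\ge c>0$. Let $Q$ be strongly convex of radius $R$, with $L_1R\ge1$. For every $\xi\in(0,1/2]$, Algorithm 2 finds $z\in Q$ with $f(z)-f^*\le\xi g_*R$ within*
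$$O\Big(L_1R+\sqrt\kappa\log\frac1\xi\Big)\ \text{first-order calls}\quad\text{and}\quad O\Big(L_1R+\kappa^{7/8}+\sqrt\kappa\log\frac1\xi\Big)\ \text{LMO calls}.$$
*If $L_0\le L_1c$, the two bounds have the same order.*

*Proof.* Step 1 makes $O(R/\sqrt{\bar\sigma})=O(R+\sqrt\kappa)$ calls of each kind.

In step 2, the learner has regret $2\rho_\sigma^2=168\kappa\sigma$ by (13). So each halving costs $O(\sqrt\kappa)$. After $j$ halvings, (12) gives
$$f(z)-f^*\le42L_*2^{-j}R\delta\le42\cdot2^{-j}g_*R .$$
Hence, after $O(\log(1/\xi))$ halvings, either the accuracy is reached or step 2 has ended.

Step 3 costs $O(\sqrt\kappa)$. In step 4, each update makes one call of each kind, and after $k$ updates the gap is at most $(1-\frac1{4\sqrt\kappa})^kg_*R$. This proves the first-order bound.

It remains to count the LMO calls in steps 2 and 3. A run at scale $\sigma$ has horizon $O(\sqrt\kappa)$, so its projection accuracy is $\eta=\Omega(\sqrt\kappa\,\sigma)$. Recall that $R=\kappa\delta$ and $\sigma\le\kappa\delta^2$. By Proposition 1(2), each learner step makes
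$$O\big(\kappa^{3/8}(\delta^2/\sigma)^{1/4}\big)$$
LMO calls. There are $O(\sqrt\kappa)$ steps at each scale, and every scale satisfies $\sigma>2^{-13}\delta^2$. The geometric sum is $O(\kappa^{7/8})$.

Finally, $L_0\le L_1c$ implies $\kappa\le2L_1R$, which gives the last claim. ∎

The next corollary states the improvement in the variables of [20, Theorem 1], whose bound is $O(\kappa\log(\Delta/\varepsilon))$.

**Corollary 2.** *Assume also that $\|\nabla f(x_0)\|\ge c$. Start step 4 from $(x_0,l_{x_0})$ if this certificate has a smaller gap than the one from step 3. Then any accuracy $\varepsilon\le\Delta/2$ is reached with $O(\kappa+\sqrt\kappa\log(\Delta/\varepsilon))$ calls in total.*

*Proof.* Step 2 has $O(\log(2\kappa))$ halvings, so steps 1–3 make $O(\kappa)$ calls. Let $\Gamma$ be the FW gap at $x_0$, attained at $v$. By (2), $\ell(x_0)\|v-x_0\|^2\le2\kappa\Gamma$. Apply (5) at $x_0+t(v-x_0)$ with $t=1/(4\kappa)$. This gives
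$$\Delta\ge t\Gamma-2\kappa t^2\Gamma=\Gamma/(8\kappa).$$
So step 4 needs $O(\sqrt\kappa\log(8\kappa\Delta/\varepsilon))$ updates. ∎

## 6 Lower Bound

We now show that both terms of the first-order bound are necessary, even on a known ball. The term $L_1R$ requires a function that reveals one coordinate per call. Rudomanov et al. [16] built such functions for unconstrained problems by conjugation over a polytope. We use the same device with the entropy of a geometrically filtered vector.

**Lemma 9.** *Let $b\ge1$ be an integer and $n=b^2$. There is a convex $(0,18)$-smooth function $\phi$ on $\mathbb R^n$ such that:*

1. *$\|\nabla\phi(t)\|\le\phi(t)$ for all $t$, and $\phi(0)\le n+3$;*
2. *if $t_n=4b$, then $\phi(t)\ge3be^b$;*
3. *if $t_j=t_{j+1}=4b$, then $\partial_{j+1}\phi(t)=0$.*

*Proof.* For $p\in\mathbb R^n$, put $p_i=0$ for $i>n$ and define
$$q_0=0,\qquad q_i=(q_{i-1}+p_i)/2\quad(i\ge1).$$
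The map $p\mapsto q$ is linear, and $\|p\|\le3\|q\|$. For $p\ge0$ we have $\sum_iq_i=\sum_jp_j$ and $q_i/2\le q_{i+1}\le\max_jp_j$. Set
$$\Psi(p)=\sum_{i\ge1}q_i(\log q_i-1),\qquad w_j=e^{2b-j/b},$$
$$\phi(t)=\max\Big\{\langle p,t\rangle-\Psi(p):\ p\ge0,\ \sum_{j\le n}p_j/w_j\le1\Big\}.$$
The terms of $\Psi$ with $i\ge n$ sum to $2q_n(\log(q_n/2)-1)\ge-4$, and every other term is at least $-1$. Hence $\phi(0)\le n+3$. Choosing $p=(0,\dots,0,e^b)$, for which $\Psi(p)\le be^b$, proves property 2.

*Smoothness.* The function $\Psi$ is continuous and strictly convex. So the maximizer $p$ is unique and equals $\nabla\phi(t)$. It has $p_1>0$, since $q_1\log q_1$ has slope $-\infty$ at zero.

Let $p'=\nabla\phi(t')$ and $A=\max\{\|p\|,\|p'\|\}$. On the segment $[p,p']$ all $q_i$ are at most $A$, so $\Psi$ is $1/(9A)$-strongly convex there. Adding the two optimality inequalities gives $\|p-p'\|\le9A\|t-t'\|$. Since $A\le\|p\|+\|p-p'\|$, we obtain $\|p-p'\|\le18\|p\|\|t-t'\|$ whenever $\|t-t'\|\le1/18$.

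*Optimality conditions.* As $p_1>0$, all $q_i$ with $i\ge1$ are positive, and
$$\partial_j\Psi(p)=\sum_{k\ge0}2^{-k-1}\log q_{j+k}.$$
Therefore $\partial_j\Psi\le2b$ and $\partial_j\Psi-\partial_{j+1}\Psi\le\log2$. There is a multiplier $\nu\ge0$ such that
$$t_j\le\partial_j\Psi+\nu/w_j,\quad\text{with equality if }p_j>0.\tag{16}$$
Multiplying by $p_j$ and summing gives $\langle p,t\rangle\ge\sum_iq_i\log q_i$. Thus $\phi(t)\ge\sum_iq_i\ge\|p\|$, which completes property 1.

Suppose finally that $t_j=t_{j+1}=4b$ and $p_{j+1}>0$. Then (16) gives $\nu/w_{j+1}\ge2b$ and
$$\log2\ge\frac\nu{w_{j+1}}-\frac\nu{w_j}\ge2b(1-e^{-1/b})\ge1 .$$
This contradiction proves property 3. ∎

**Theorem 2.** *Let $L_0\ge0$, $c>0$, $L_1R\ge1$ and $0<\xi\le1/32$, and let $Q$ be the ball of radius $R$ around $0$. Consider a deterministic method that makes at most $N\ge1$ first-order calls. Suppose that, in every dimension and for every convex $(L_0,L_1)$-smooth $f$ with $\|\nabla f\|\ge c$ everywhere, it outputs $z\in Q$ with $f(z)-f^*\le\xi g_*R$. Then*
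$$N=\Omega\Big(L_1R+\sqrt\kappa\log\frac1\xi\Big).$$

*Proof.* We use functions of $\zeta=(\zeta_0,\dots,\zeta_n)$ with the following property for each $k\ge1$: if $\zeta_j=0$ for all $j\ge k$, then $\partial_jf(\zeta)=0$ for all $j>k$.

Following [13], put $\zeta_j=\langle u_j,x\rangle$ with orthonormal vectors $u_j$ in a space of large dimension. Count the output as query $N+1$, and choose $u_k$ orthogonal to all queries with index at most $k$. The answer to query $k$ depends only on $u_0,\dots,u_k$, so these choices are consistent. The embedding preserves smoothness, gradient norms and the optimal value. The output has $\zeta_j=0$ for all $j>N$.

*The term $\sqrt\kappa\log(1/\xi)$.* We adapt Nesterov's quadratic [14]. Let $L=L_0+L_1c$ and $n=2N$. Choose $\theta\in(0,1)$ with $(1-\theta)^2/\theta=8/\kappa$. Choose $a>0$ so that
$$\zeta^*=(-R/2,\,a\theta,\dots,a\theta^n)$$
has norm $R$, and set
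$$f(\zeta)=c\zeta_0+\frac L8\Big[(\zeta_1-a)^2+\sum_{j=1}^{n-1}(\zeta_{j+1}-\zeta_j)^2+(1-\theta)\zeta_n^2\Big].$$
Here $\|\nabla f\|\ge c$ and $\|\nabla^2f\|\le L\le\ell$, so $f$ is admissible. Direct computation gives $\nabla f(\zeta^*)=-(2c/R)\zeta^*$, so $\zeta^*$ is the solution.

We have $\sum_{j>N}(\zeta_j^*)^2\ge\frac38\theta^{2N}R^2$. Thus (3) forces $\xi\ge\frac3{16}\theta^{2N}$. Since $\log(1/\theta)\le\theta^{-1/2}-\theta^{1/2}=\sqrt{8/\kappa}$, it follows that $N=\Omega(\sqrt\kappa\log(1/\xi))$.

*The term $L_1R$.* We may assume $L_1R\ge7200$, as otherwise $N\ge1$ suffices. Let
$$b=\lfloor\sqrt{L_1R/72}\rfloor\ge10,\qquad n=b^2,\qquad a=4n/R\le L_1/18 .$$
With $\phi$ from Lemma 9, set
$$f(\zeta)=c\zeta_0+\frac ca\,\phi(4b-a\zeta_1,\dots,4b-a\zeta_n).$$
This function is $(0,L_1)$-smooth and satisfies $\|\nabla f\|\ge c$. It has the required coordinate property by Lemma 9(3).

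The feasible point $(0,4b/a,\dots,4b/a)$ shows that $f^*\le c(n+3)/a\le cR$. Hence $\phi\le8n$ at the solution, and Lemma 9(1) gives $g_*\le9nc$.

If $N<n$, the output has $\zeta_n=0$. By Lemma 9(2) and $b\ge10$, its error is at least
$$cR\Big(\frac{3e^b}{4b}-2\Big)>9b^2cR\ge g_*R .$$
Therefore $N\ge n=\Omega(L_1R)$. ∎

## 7 Convergence Rate for the General Convex Case

The adaptation procedure needs neither curvature of $Q$ nor a lower bound on the gradient.

**Theorem 3.** *Let $f$ be convex and $(L_0,L_1)$-smooth. Let $Q$ be convex and compact with diameter at most $D$, where $L_1D\ge1$. For $\varepsilon>0$ put*
$$T=L_1D+\sqrt{\frac{(L_0+L_1\|\nabla f(x^*)\|)D^2}\varepsilon}.$$
*Given only $x_0,L_0,L_1,D,\varepsilon$, one can find $z\in Q$ with $f(z)-f^*\le\varepsilon$ using $O(T)$ first-order calls and $O(T^2)$ LMO calls. If $Q$ is known to be strongly convex of radius $D/2$, then $O(T)$ LMO calls suffice.*

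*Proof.* The Euclidean learner with center $x_0$ and radius $D$ has regret $K^2=2D^2$. Apply Lemma 5, and then apply Lemma 6 until the computable number $E$ in (11) is at most $\varepsilon$. By (12), this happens no later than when $\sigma\le\min\{1,\varepsilon/(42L_*)\}$. Corollary 1 bounds the cost by $O(T)$.

By Proposition 1(1), a run with horizon $N$ makes $O(N^2)$ LMO calls. The horizons sum to $O(T)$, so the total is $O(T^2)$. For the last claim, use the gauge learner with $K=D$. ∎

Compared with [20, Theorem 3], the largest gradient along the trajectory is replaced by the gradient at the solution, and the first-order count is accelerated. If $L_1D<1$, then $f$ is $eL_*$-smooth on $Q$ and ordinary sliding [9] applies.

For $\varepsilon\le L_*/L_1^2$, the two counts are $O(\sqrt{L_*D^2/\varepsilon})$ and $O(L_*D^2/\varepsilon)$, and neither can be improved. To see this, take an $L_*$-smooth convex function $\varphi$ whose gradient vanishes at a point of a convex compact set $Q'$. Then $g_*\zeta_0+\varphi(\zeta_1,\dots,\zeta_n)$ is $(L_0,L_1)$-smooth, and its gradient at the minimizer over $\{0\}\times Q'$ has norm $g_*$. So the classical lower bounds transfer. These are the bound for deterministic first-order methods [13,14], and the LMO bound for methods whose output is a convex combination of $x_0$ and LMO answers [7,8].

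## 8 Conclusion

In the setting of Theorem 1 of Vyguzov and Stonyakin, the deterministic first-order complexity is $\Theta(L_1R+\sqrt\kappa\log(1/\xi))$, and a projection-free method attains it. When $L_0\le L_1c$, this is also the optimal order of the total number of oracle calls. On general convex sets and at high accuracy, an $(L_0,L_1)$-smooth problem costs the same as a problem with Lipschitz constant $L_0+L_1\|\nabla f(x^*)\|$.

We do not know whether the additional $\kappa^{7/8}$ LMO calls can be avoided when $L_0\gg L_1c$. It is also open whether the same bounds can be reached with feasible queries only, or without knowing $L_0$, $L_1$ and $c$. The case of an interior solution under the Polyak–Łojasiewicz condition, also studied in [20], is not treated here.
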